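# Monotonicity Constrained Bandits with Minimax and Asymptotically Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are a natural way to choose which ad to display when click rates are unknown. In a pay-per-click auction, however, the designer also wants honest bidding to be optimal for every sequence of clicks. This requires the allocation rule to be *ex-post monotone*: a higher bid must never bring fewer expected clicks. With $k$ ads and $T$ rounds, published guarantees for such rules exceed the minimax regret by a logarithmic factor and do not reach the Lai–Robbins constant. In this work, we show that for stochastic clicks neither loss is necessary. We develop a meta-algorithm that turns any valid sequence of upper confidence bounds into an ex-post monotone rule with regret $O(\sqrt{kT})$ for all $T\ge k\ge 2$. For a suitable input, the same rule attains the exact optimal coefficient of $\log T$ on every instance. Both guarantees carry over to a truthful mechanism.

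## 1 Introduction

Advertising platforms sell clicks without knowing how often each ad will be clicked. In the standard model of this problem (Babaioff et al., 2014; Devanur and Kakade, 2009), each of $k$ advertisers submits one bid per click. The platform then displays one ad in each of $T$ rounds and observes only the response to that ad. If bids are honest, maximizing welfare is a multi-armed bandit problem.

The designer relies on different assumptions for learning and for incentives. For learning, clicks are usually modeled as independent draws with fixed rates. Advertisers need not believe this model, so honest bidding should be optimal for *every* realization of the clicks. Suitable payments exist exactly when the allocation is ex-post monotone (Babaioff et al., 2015). Slivkins (2011) posed the general question of what this constraint costs in regret.

The known answers are not sharp, even for stochastic clicks. Without the constraint, one algorithm can be both minimax optimal and asymptotically optimal on each instance. With it, neither property has been established for general $k$. The obstacle is that optimal algorithms measure promising ads more precisely than the rest. The choice of which ads to measure depends on the bids, so raising a bid changes the data collected about every competitor.

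In this work, we close both gaps with a single rule. The table compares the guarantees, with $\Delta$ denoting the smallest positive gap in expected welfare.

| Ex-post monotone rule | Worst-case regret | Regret on a fixed instance |
|---|---|---|
| Babaioff et al. (2015) | $O(\sqrt{kT\log T})$ | $O(\frac k\Delta\log T)$ |
| arXiv:2612.32604 (2026) | $O(\sqrt{kT\log 2k})$, also for adversarial clicks | – |
| This work | $O(\sqrt{kT})$ | $O(\frac k\Delta\log T)$, with the optimal leading constant |

**Generalizable Insights for Machine Learning in the Context of Auctions.** A monotone rule can direct extra measurements to promising ads, provided that one advertiser's higher bid never qualifies a rival for them. It can also stop measuring poor ads, provided that the missing data could not have changed any decision. Separating these two requirements lets the designer choose the statistical test freely.

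**Structure.** Section 3 sets up the model. Section 4 presents the meta-algorithm and its monotonicity, and Section 5 bounds its regret. Complete proofs are in Appendix A.

## 2 Related Work

Babaioff et al. (2014) and Devanur and Kakade (2009) introduced truthful bandit mechanisms and proved lower bounds of order $T^{2/3}$ for deterministic ones. Closest to our work, Babaioff et al. (2015) reduced randomized truthful mechanisms to monotone allocation. They showed that index policies such as UCB1 are monotone on average over stochastic clicks, which is weaker than ex-post monotonicity. They also gave an ex-post monotone rule, NewCB. We use its ideas of reserving rounds for each arm, nesting confidence bounds, and ignoring other observations. A wrapper that withholds observations to preserve the guarantee of its input also appears in Yao et al. (2021), under constraints on action probabilities.

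Recent work treats adversarial clicks. The paper arXiv:2612.32604 obtains $O(\sqrt{kT\log 2k})$ for any $k$ and credits Omar (2026) with $O(\sqrt T)$ for $k=2$. Our regret bounds are sharper but assume stochastic clicks.

Other works obtain sharp rates without incentive constraints. Audibert and Bubeck (2009) attain $O(\sqrt{kT})$, and our confidence widths follow theirs. Ménard and Garivier (2017) and Garivier et al. (2022) combine this rate with asymptotic optimality. Our pilot stage follows the double explore-then-commit scheme of Jin et al. (2021). Our refinement stage adapts median elimination and sequential halving (Even-Dar et al., 2006; Karnin et al., 2013). Our random ranks play a role similar to the random subsets of Katz-Samuels and Jamieson (2020).

We know of no earlier ex-post monotone rule that attains the Lai–Robbins constant, or the minimax rate for all $k$ and $T$.

## 3 Technical Preliminaries: Notation, Model, and Incentive Setting

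**Basic Notation.** There are $k\ge2$ arms and a known horizon $T\ge k$. Arm $j$ has bid $b_j\in(0,1]$. A *click table* is a matrix $\rho\in[0,1]^{T\times k}$. In round $t$, an allocation rule plays an arm $A_t$ and observes $\rho_{t,A_t}$. Ties are always broken toward the smallest index. The letter $C$ denotes universal constants that may change from line to line.

**Preliminaries: Incentives.** A rule is *ex-post monotone* if, for every table, every arm $i$ and all other bids, the quantity $\mathbb E\sum_t\rho_{t,i}\mathbf 1\{A_t=i\}$ is nondecreasing in $b_i$. The expectation is over the rule's own randomness only.

We use the following theorem of Babaioff et al. (2015), restated as Theorem 2.2 in Babaioff et al. (2013). For every ex-post monotone rule and every $\gamma\in(0,1)$, there is a mechanism that runs the rule once and computes payments from observed clicks, with these properties:

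- For every table, it is truthful in expectation over its own randomness.
- A truthful bidder never has negative utility.
- Its allocation agrees with that of the rule with probability at least $1-k\gamma$.

**Preliminaries: Environment for Regret Analyses.** For regret only, we assume that the entries of the table are independent. Those in column $j$ have law $\nu_j$ on $[0,1]$ and mean $\mu_j$. Let $v_j=b_j\mu_j$, let $*$ be an arm maximizing $v_j$, and put $\Delta_j=v_*-v_j$. Let $\Delta$ be the smallest positive gap; if there is none, the regret is zero. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$

**Preliminaries: Lower Bounds.** Every rule has regret $\Omega(\sqrt{kT})$ on some Bernoulli instance with unit bids (Auer et al., 2002). For a fixed instance, define
$$\mathcal K(\nu,y)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean}>y\},\qquad c^*=\sum_{j:\Delta_j>0}\frac{\Delta_j}{\mathcal K(\nu_j,v_*/b_j)},$$
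where $\inf\emptyset=\infty$. A rule with regret $T^{o(1)}$ on every instance satisfies
$$\liminf_{T\to\infty}\mathrm{Reg}_T/\log T\ge c^*\tag{1}$$
(Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Appendix A.6 recalls the argument for our setting.

If $\nu$ has mean $\mu<y<1$, then (Honda and Takemura, 2010; Garivier et al., 2022)
$$\mathcal K(\nu,y)=\max_{u\in[0,1]}\mathbb E_{X\sim\nu}\log\Big(1-u+u\frac{1-X}{1-y}\Big).\tag{2}$$
For Bernoulli clicks, this is the usual binary relative entropy $\mathrm{kl}(\mu,y)$.

**Preliminaries: Input Test.** Our wrapper takes measurable functions $I_n:[0,1]^n\to[0,1]$ for $n\le T$, which may depend on $T$ but not on the bids. We call them *valid* if, for independent draws from any law on $[0,1]$ with mean $\mu$,
$$\mathbb P\big(I_n(X_1,\dots,X_n)<\mu\text{ for some }n\le T\big)\le 1/T.$$

## 4 Monotonicity Constrained Bandits

The rule keeps two estimates of each click rate: an upper value $U_j$, which only falls, and a lower value $L_j$, which only rises. The *threshold* is $\lambda=\max_jb_jL_j$, and the *leader* is the arm attaining it. Rounds that are not needed for measurement go to the leader, and their outcomes are dropped.

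Three devices make the threshold accurate at low cost. A short pilot measures one promising arm precisely, which gives the optimal constant. Refinement levels give more samples to fewer arms, using a cutoff that never falls within a phase. Finally, confidence widths depend on a random rank, so any large group of good arms is likely to contain one with a small width. The last two devices remove the factor $\sqrt{\log k}$.

Set
$$N=2T/k,\qquad g(n)=\log(eN/n),\qquad s=\lceil g(1)^{2/3}\rceil,$$
$$H=\lceil\log_4k\rceil,\qquad m_r=4^{H-r},\qquad n_\ell=2^\ell.$$
Draw a uniformly random permutation $\sigma$ of $\{1,\dots,k\}$ and define
$$\epsilon_\ell=\sqrt{\frac{g(n_\ell)}{n_\ell}},\qquad w_{j\ell r}=\sqrt{\frac{g(n_\ell)+r+\log\sigma(j)}{2^rn_\ell}}.$$

**Meta-Algorithm: Selective Measurement.** Start with $U_j=1$ and $L_j=0$. Run step 1 once, then run steps 2–4 in phases $\ell=0,1,\dots$, stopping after round $T$.

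1. *Pilot.* Play each arm $s$ times in a fixed order. Let $h$ maximize bid times sample mean. Play $h$ for $s^2$ further rounds, with sample mean $\bar y$, and set $L_h=\max\{0,\bar y-\sqrt{g(1)}/s\}$.

2. *Sweeps.* A sweep consists of $k$ rounds, the $j$th of which is reserved for arm $j$. Run sweeps until $n_\ell$ have been run since the start. In arm $j$'s round of sweep $n$:
   - If $b_jU_j>\lambda$, play $j$, record the outcome $X_{jn}$, and set $U_j\leftarrow\min\{U_j,I_n(X_{j1},\dots,X_{jn})\}$.
   - Otherwise, play the leader and drop the outcome.

3. *Level 0.* Set the *cutoff* $\theta_0=\lambda$ and let $S_0=\{j:b_jU_j>\theta_0\}$. For each $j\in S_0$, let $M_{j\ell0}$ be the mean of $X_{j1},\dots,X_{jn_\ell}$ and set, in order,
$$U_j\leftarrow\min\{U_j,M_{j\ell0}+\epsilon_\ell\},\qquad x_j\leftarrow\min\{U_j,M_{j\ell0}\},\qquad L_j\leftarrow\max\{L_j,x_j-w_{j\ell0}\}.$$

4. *Levels $r=1,\dots,H$.*
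   - Let $\theta_r$ be the maximum of $\theta_{r-1}$, the current $\lambda$, and the $(m_r+1)$th largest value of $b_jx_j$ over $S_{r-1}$. The last quantity is $0$ if $|S_{r-1}|\le m_r$.
   - Let $S_r=\{j\in S_{r-1}:b_jx_j>\theta_r\}$, so that $|S_r|\le m_r$.
   - Divide the next $m_r2^rn_\ell$ rounds into $m_r$ consecutive blocks of equal length. Assign the arms of $S_r$ to distinct blocks uniformly at random and play them there. In the other blocks, play the leader and drop the outcomes.
   - After the last block, for each $j\in S_r$ with block mean $M_{j\ell r}$, set $x_j\leftarrow\min\{x_j,M_{j\ell r}\}$ and then $L_j\leftarrow\max\{L_j,x_j-w_{j\ell r}\}$.

The timetable does not depend on bids or clicks. Once $b_jU_j\le\lambda$, this remains true, so steps 2 and 3 use only recorded outcomes. Only phases with $n_\ell\le N$ can begin, and for them $g(n_\ell)\ge1$. Since $4^H<4k$, phase $\ell$ lasts at most $5kn_\ell$ rounds.

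We first show that the incentive constraint holds in each round separately.

**Theorem 1.** *For any input functions, any click table, any arm $i$ and any round $t$, the probability $\mathbb P(A_t=i)$ is nondecreasing in $b_i$. In particular, the rule is ex-post monotone.*

*Proof.* (Sketch) Fill in the missing measurements arbitrarily. Because estimates are nested and cutoffs only rise, every decision can be read from the completed data. Runs at two different bids can be coupled to share one completion. On this completion, raising $b_i$ qualifies arm $i$ for more levels and its rivals for fewer. The full proof is in Appendix A.2. ∎

## 5 Regret with Monotonicity-Constrained Bandits

Section 4 made no assumption about the clicks. We now turn to the stochastic environment, first for a general input and then for a specific one.

### 5.1 Regret Rates of the General Wrapper Algorithm

**Theorem 2.** *For every valid input, all $T\ge k\ge2$ and every instance,*
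$$\mathrm{Reg}_T\le C\min\Big\{\sqrt{kT},\ \frac{k\log(2T)}{\Delta}\Big\}.$$

*Proof.* (Sketch) In each phase, either the best arm qualifies for the last level, or some level $r$ has more than $m_{r+1}$ arms that look as good. In the second case, the smallest rank among those arms has expectation at most $4^{r+1}$. Either way, the threshold ends the phase within $O(\epsilon_\ell)$ of $v_*$ in expectation. This controls the regret of the next phase. The full proof is in Appendix A.4. ∎

The next result says that, to leading order, the wrapper tests each arm only as long as the input would if $v_*$ were known. With $I_0=1$, define
$$\tau_j(\delta)=\min\{0\le n\le T:\ b_jI_n(X_{j1},\dots,X_{jn})\le v_*-\delta\},$$
where the $X_{jn}$ are independent draws from $\nu_j$. Set $\tau_j(\delta)=T$ if there is no such $n$.

**Theorem 3.** *Fix an instance and $\delta\in(0,\Delta/4)$. For valid inputs, as $T\to\infty$,*
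$$\mathrm{Reg}_T\le\sum_{j:\Delta_j>0}\Delta_j\,\mathbb E\tau_j(\delta)+o(\log T).$$

*Proof.* (Sketch) The pilot costs $o(\log T)$ and, with probability tending to one, raises the threshold to $v_*-\delta$. After that, suboptimal arms are rarely played outside their own sweep rounds. The full proof is in Appendix A.5. ∎

### 5.2 Regret Rate with a Specific Test

We use a mixture of betting martingales, as in Agrawal et al. (2021) and Orabona and Jun (2024):
$$W_n(y)=\int_0^1\prod_{a=1}^n\Big(1-u+u\frac{1-X_a}{1-y}\Big)du,\qquad I_n=\inf\{y\in[0,1):W_n(y)\ge T\}.\tag{3}$$
Here $I_n=1$ if the set is empty.

**Theorem 4.** *The input (3) is valid. With this input, on every instance,*
$$\lim_{T\to\infty}\mathrm{Reg}_T/\log T=c^*.$$

*Proof.* (Sketch) Ville's inequality gives validity. By (2), $\log W_n(y)$ grows at rate $\mathcal K(\nu_j,y)$. We then apply Theorem 3 and let $\delta\to0$. The full proof is in Appendix A.6. ∎

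**Corollary 5.** *There is a pay-per-click mechanism that is truthful in expectation for every click table and never gives a truthful bidder negative utility. Its welfare regret is $O(\sqrt{kT})$ in the worst case and $(c^*+o(1))\log T$ on every instance.*

*Proof.* Apply the theorem quoted in Section 3 to our rule with $\gamma=1/(kT)$. This changes the regret by at most $k\gamma T=1$. ∎

## 6 Directions for Extensions

**Deterministic Rules.** Randomness in the allocation is used only to remove $\sqrt{\log k}$. The optimal constant does not need it (proof in Appendix A.7).

**Corollary 6.** *Omit step 4, let $\sigma$ be the identity, and use the input (3). The resulting rule is deterministic and ex-post monotone. Its regret is $O(\sqrt{kT\log 2k})$ in the worst case and $(c^*+o(1))\log T$ on every instance.*

**Unknown Scale of Bids.** Multiplying all bids by a positive constant changes no decision. The allocation rule is therefore monotone over all positive bids and has regret $O(\max_jb_j\cdot\sqrt{kT})$ without knowing a bound on them.

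## 7 Discussion & Conclusion

For stochastic clicks, ex-post truthfulness costs at most a universal constant factor in minimax regret and nothing in the leading term on a fixed instance.

The results have three limits. The horizon must be known. The payments of Babaioff et al. (2015) include rare large rebates, up to $kT$ times a bidder's reported value for her clicks at our choice of $\gamma$. Finally, we do not determine whether the factor $\sqrt{\log k}$ can be removed for adversarial clicks.

## Appendix A. Proofs

### A.1 Completed Data

A *completion* of a run assigns values in $[0,1]$ to all sweep outcomes $X_{jn}$ and all block means $M_{j\ell r}$ with $r\ge1$, in agreement with those that were recorded. It determines $M_{j\ell0}$ for every arm. Given a completion, we define the following quantities.

- $\hat U_j$ is the current upper value that arm $j$ would have if all its updates in steps 2 and 3 were applied, regardless of the threshold.
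- $\hat x_{j\ell r}$ is the minimum of $M_{j\ell0},\dots,M_{j\ell r}$ and the value of $\hat U_j$ after step 3 of phase $\ell$. It is nonnegative and nonincreasing in $r$.
- For $1\le r\le H$, $q_{\ell r}$ is the $(m_r+1)$th largest value of $b_j\hat x_{j,\ell,r-1}$ over all $k$ arms. It exists because $m_1<k$. Let $Q_{\ell r}=\max_{1\le r'\le r}q_{\ell r'}$.
- The sets of *qualified* arms are $F_{\ell0}=\{1,\dots,k\}$ and $F_{\ell r}=\{j:b_j\hat x_{j,\ell,r-1}>Q_{\ell r}\}$. Note that $|F_{\ell r}|\le m_r$.
- $\hat L_j$ is the maximum of the value of $L_j$ after the pilot and the numbers $\hat x_{j\ell r}-w_{j\ell r}$, taken over finished levels $(\ell,r)$ with $j\in F_{\ell r}$.

The quantities $\hat U$ and $\hat x$ are functions of the completion alone.

**Lemma 7.** *For every completion, the following hold at all times after the pilot.*

1. *$b_jU_j>\lambda$ if and only if $b_j\hat U_j>\lambda$, and in that case $U_j=\hat U_j$.*
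2. *When level $r\ge1$ of phase $\ell$ begins, $S_r=\{j\in F_{\ell r}:b_j\hat x_{j,\ell,r-1}>\lambda\}$.*
3. *The vectors $(b_jL_j)_j$ and $(b_j\hat L_j)_j$ have the same maximum and the same maximizers.*

*Proof.* The values $U_j$ and $\hat U_j$ agree until the first skipped update, at which point $b_jU_j\le\lambda$. Neither value can rise and $\lambda$ cannot fall. This proves part 1.

For part 2, fix $\ell$. We show by induction that, after level $r$,
$$x_j=\hat x_{j\ell r}\ \text{ for }j\in S_r,\qquad b_j\hat x_{j\ell r}\le\theta_r\ \text{ for }j\notin S_r.\tag{4}$$
For $r=0$, this follows from part 1. Suppose it holds for $r-1$. The list defining $q_{\ell r}$ then consists of the list used in step 4 and further entries that are at most $\theta_{r-1}$. Hence
$$\theta_r=\max\{\theta_{r-1},\lambda,q_{\ell r}\}=\max\{\lambda,Q_{\ell r}\},$$
where the second equality unrolls the recursion and uses that $\lambda$ never falls. Arms outside $S_{r-1}$ have values at most $\theta_{r-1}\le\theta_r$, so $S_r=\{j:b_j\hat x_{j,\ell,r-1}>\theta_r\}$. This gives part 2 and also (4) for $r$.

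For part 3, (4) and $S_r\subseteq F_{\ell r}$ show that every term in the maximum defining $L_j$ also appears in $\hat L_j$. Any additional term comes from an arm $j\in F_{\ell r}\setminus S_r$. By parts 1 and 2, such an arm has $b_j\hat x_{j\ell r}\le\lambda$. Since $w_{j\ell r}>0$, we have $b_j(\hat x_{j\ell r}-w_{j\ell r})<\lambda$ at that time and at all later times. ∎

### A.2 Proof of Theorem 1

**Theorem 1 (restated).** *For every table, $\mathbb P(A_t=i)$ is nondecreasing in $b_i$.*

*Proof.* Compare a run at bids $b$ with a run in which $b_i$ is replaced by $\kappa b_i$, where $\kappa>1$. Primes refer to the second run.

**Coupling.** Use the same $\sigma$ in both runs. At each level $r\ge1$, first assign the arms of $S_r\cap S_r'$ to distinct blocks uniformly at random. Then extend this assignment uniformly to $S_r$ in the first run and to $S_r'$ in the second. Both extensions exist because each set has at most $m_r$ elements. Given the joint past, each assignment is uniform, so each run has the correct law.

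An arm measured in both runs has the same block mean in both. Let $M_{j\ell r}$ be the mean recorded in either run, or $0$ if neither recorded one. Read the sweep outcomes from the table. This gives a completion of both runs, so they share $\hat U$ and $\hat x$.

**Comparison of the runs.** The first $ks$ rounds are identical. Thus $h'\in\{h,i\}$, and $h=i$ implies $h'=i$. The claim follows for pilot rounds. If $h'=h$, both runs observe the same $\bar y$. So after the pilot, $L_i'\ge L_i$ and $L_j'\le L_j$ for all $j\ne i$.

Order statistics of nonnegative numbers are monotone and homogeneous, so $Q_{\ell r}\le Q'_{\ell r}\le\kappa Q_{\ell r}$. Therefore
$$i\in F_{\ell r}\ \Rightarrow\ i\in F'_{\ell r},\qquad F'_{\ell r}\setminus\{i\}\subseteq F_{\ell r}.\tag{5}$$
It follows that $\hat L_i'\ge\hat L_i$ and $\hat L_j'\le\hat L_j$ for $j\ne i$ at all times. Part 3 of Lemma 7 now gives two facts.

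- **(A)** If $i$ leads in the first run, then it leads in the second and $\lambda'\ge\lambda$.
- **(B)** If $i$ does not lead in the second run, then $\lambda'\le\lambda$.

**Sweep rounds.** Suppose that the first run plays $i$. We use part 1 of Lemma 7.

If the round is reserved for $j\ne i$, then $i$ leads and $b_j\hat U_j\le\lambda$. By (A), the second run also plays $i$.

If the round is reserved for $i$, the second run plays $i$ whenever $i$ leads there. Otherwise, by (A), arm $i$ leads in neither run. Then $b_i\hat U_i>\lambda$, and (B) gives $\kappa b_i\hat U_i>\lambda'$. Again the second run plays $i$.

**Block rounds.** Condition on the joint past at the start of level $r$. The probability that a given round of this level goes to $i$ is
$$p=\begin{cases}1-|S_r\setminus\{i\}|/m_r&\text{if }i\text{ leads},\\ \mathbf 1\{i\in S_r\}/m_r&\text{otherwise.}\end{cases}$$

If $i$ leads in the first run, then (A), (5) and part 2 of Lemma 7 give $S_r'\setminus\{i\}\subseteq S_r\setminus\{i\}$. Hence $p'\ge p$.

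If it does not, we may assume $i\in S_r$, since otherwise $p=0$. Then $p=1/m_r$, and $i\in F'_{\ell r}$ by (5). There are two cases.

- If $i$ does not lead in the second run, (B) and part 2 of Lemma 7 give $i\in S_r'$. Thus $p'=1/m_r$.
- If $i$ leads in the second run, then $S_r'\cup\{i\}\subseteq F'_{\ell r}$ gives $|S_r'\setminus\{i\}|\le m_r-1$. Thus $p'\ge1/m_r$.

Taking expectations completes the proof. ∎

### A.3 Accuracy of the Threshold

In the stochastic environment, each recorded outcome is a fresh draw and dropped outcomes are never used. We may therefore generate all measurements in advance without changing the law of the actions. For each arm, draw the pilot outcomes, the sequence $(X_{jn})_n$, and, for each $\ell$ and $r\ge1$, a mean $M_{j\ell r}$ of $2^rn_\ell$ samples. All these draws are independent of each other and of $\sigma$. They form a completion, which we use from now on.

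Throughout, $\ell$ ranges over phases with $n_\ell\le N$. Write $d_{j\ell r}=|M_{j\ell r}-\mu_j|$ for $0\le r\le H$, so that $\mathbb Ed_{j\ell r}^2\le1/(4\cdot2^rn_\ell)$.

Let $\xi\in[0,1]$ be the smallest nonnegative number for which $L_h\le\mu_h+\xi$ after the pilot and, for all indices,
$$M_{j\ell r}-w_{j\ell r}\le\mu_j+\xi,\qquad M_{*\ell0}+\epsilon_\ell\ge\mu_*-\xi,\qquad I_n(X_{*1},\dots,X_{*n})\ge\mu_*-\xi.$$
At all times, then, $L_j\le\mu_j+\xi$ for every $j$ and $\hat U_*\ge\mu_*-\xi$.

**Lemma 8.** *For all $x>0$, $\mathbb P(\xi>x)\le k/(Tx^2)$. Consequently,*
$$\mathbb E\xi\le2\sqrt{k/T},\qquad\mathbb E[\xi\mathbf 1\{\xi>x\}]\le2k/(Tx).$$

*Proof.* We may assume $x\le1$. Given $\sigma$, Hoeffding's inequality yields
$$\mathbb P(M_{j\ell r}-w_{j\ell r}>\mu_j+x\mid\sigma)\le\Big(\frac{n_\ell}{eN}\Big)^2e^{-2n_\ell x^2}\,e^{-2r}\sigma(j)^{-2},$$
and $\sum_{r,j}e^{-2r}\sigma(j)^{-2}<2$. Similarly,
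$$\mathbb P(M_{*\ell0}+\epsilon_\ell<\mu_*-x)\le\Big(\frac{n_\ell}{eN}\Big)^2e^{-2n_\ell x^2}.$$
Using $e^{-a}\le1/a$ and $\sum_\ell n_\ell\le2N$, these events have total probability at most $3/(e^2Nx^2)$.

The pilot bound fails with probability at most $e^{-2g(1)}=(eN)^{-2}$. The input fails with probability at most $1/T\le1/N$. The sum of all terms is at most $2/(Nx^2)=k/(Tx^2)$. The two consequences follow by integrating this tail. ∎

For $r<H$, let $B_{\ell r}$ be the set of $m_{r+1}+1$ arms with the largest values of $b_j\hat x_{j\ell r}$. Let $B_{\ell H}=\{*\}$, and define
$$Y_\ell=\sum_{r=0}^H\Big(d_{*\ell r}+\min_{j\in B_{\ell r}}w_{j\ell r}\Big).$$

**Lemma 9.** *Once phase $\ell$ is complete, $\lambda\ge v_*-\xi-Y_\ell$. Moreover, $\mathbb EY_\ell\le C\epsilon_\ell$.*

*Proof.* Put $z=v_*-\xi-\sum_rd_{*\ell r}$. Since $b_*\le1$, we have $b_*\hat x_{*\ell r}\ge z$ for every $r$. We claim that for some $r$, every $j\in B_{\ell r}$ lies in $F_{\ell r}$ and satisfies $b_j\hat x_{j\ell r}\ge z$.

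If $Q_{\ell H}<z$, then $*\in F_{\ell H}$ and we take $r=H$. Otherwise, let $r\ge0$ be the smallest index with $q_{\ell,r+1}\ge z$. Every $j\in B_{\ell r}$ then has $b_j\hat x_{j\ell r}\ge z$. If $r=0$, all arms are qualified. If $r\ge1$, then $b_j\hat x_{j,\ell,r-1}\ge z>Q_{\ell r}$, so $j\in F_{\ell r}$. This proves the claim.

Part 3 of Lemma 7 now gives
$$\lambda\ge z-\min_{j\in B_{\ell r}}w_{j\ell r}\ge v_*-\xi-Y_\ell.$$

Each set $B_{\ell r}$ depends only on the completion and the bids, so it is independent of $\sigma$. Hence
$$\mathbb E\min_{j\in B_{\ell r}}\sigma(j)=\frac{k+1}{|B_{\ell r}|+1}\le4^{r+1}.$$
By Jensen's inequality and $g(n_\ell)\ge1$,
$$\mathbb E\min_{j\in B_{\ell r}}w_{j\ell r}\le\sqrt{\frac{g(n_\ell)+r+(r+1)\log4}{2^rn_\ell}}\le\epsilon_\ell\sqrt{3(r+1)}\,2^{-r/2}.$$
Also $\mathbb Ed_{*\ell r}\le\epsilon_\ell2^{-r/2}$. Summing over $r$ finishes the proof. ∎

### A.4 Proof of Theorem 2

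**Theorem 2 (restated).** *$\mathrm{Reg}_T\le C\sqrt{kT}$ and $\mathrm{Reg}_T\le Ck\log(2T)/\Delta$.*

*Proof.* In a phase $\ell\ge1$, an arm $j$ is played in one of three ways.

- *As the leader.* Then $v_j\ge\lambda-\xi$.
- *In a recorded sweep round.* Then $\lambda<b_jU_j\le b_j(M_{j,\ell-1,0}+\epsilon_{\ell-1})$.
- *In its own block at level $r$.* Then $\lambda<b_jM_{j,\ell,r-1}$.

By Lemma 9 and $b_j\le1$, these cases give
$$\Delta_j\le2\xi+Y_{\ell-1}+\begin{cases}0&\text{as the leader},\\ \epsilon_{\ell-1}+d_{j,\ell-1,0}&\text{in a recorded sweep round},\\ d_{j,\ell,r-1}&\text{in its block at level }r.\end{cases}\tag{6}$$

**Worst-case bound.** Apart from the terms $2\xi$, the sum of (6) over phase $\ell$ is at most
$$5kn_\ell(Y_{\ell-1}+\epsilon_{\ell-1})+n_\ell\sum_{j=1}^kd_{j,\ell-1,0}+\sum_{r=1}^H2^rn_\ell\Big(m_r\sum_{j=1}^kd_{j,\ell,r-1}^2\Big)^{1/2}.$$
The last term uses $|S_r|\le m_r$ and the Cauchy–Schwarz inequality. We bound the three expectations in turn.

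- By Lemma 9, the first is at most $Ck\sqrt{n_{\ell-1}g(n_{\ell-1})}$.
- The second is at most $k\sqrt{n_\ell}$.
- Since $m_r\le4k\cdot4^{-r}$, Jensen's inequality bounds the third by $k\sqrt{2n_\ell}\sum_{r\ge1}2^{-r/2}$.

Index the phases by the integer $a\ge0$ with $N2^{-a-1}<n_\ell\le N2^{-a}$. Then $g(n_\ell)\le a+2$, so
$$\sum_\ell\sqrt{n_\ell g(n_\ell)}\le\sqrt N\sum_{a\ge0}\sqrt{(a+2)2^{-a}}\le C\sqrt N.$$
The terms $2\xi$ contribute at most $2T\,\mathbb E\xi\le4\sqrt{kT}$. The pilot and phase 0 last at most $ks+s^2+5k\le Ck\,g(1)^{4/3}\le Ck\sqrt N$ rounds. Since $k\sqrt N=\sqrt{2kT}$, the first bound follows.

**Gap-dependent bound.** For a suboptimal arm $j$, Hoeffding's inequality gives $\mathbb P(h=j)\le e^{-s\Delta_j^2}$. The expected regret of the pilot is thus at most
$$ks+s^2\sum_{j:\Delta_j>0}\Delta_je^{-s\Delta_j^2}\le2ks/\Delta.\tag{7}$$

Let $\mathcal E$ be the event that $d_{j\ell r}\le\sqrt{3\log(2T)/(2^rn_\ell)}$ for all $j,\ell,r$. There are at most $T^3$ such triples, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/T$.

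We have $\sigma(j)\le T$ and $g(n_\ell)\le\log(eT)$. On $\mathcal E$, inequality (6) therefore bounds every gap incurred in phase $\ell$ by $2\xi+\eta_\ell$, where $\eta_\ell=C_1\sqrt{\log(2T)/n_\ell}$ for a universal $C_1\ge1$. The same bound holds in phase 0 because $\eta_0\ge1$.

A positive gap is at least $\Delta$. Separating the cases $2\xi>\eta_\ell$ and $2\xi\le\eta_\ell$, each gap is at most
$$4\xi\,\mathbf 1\{\xi>\Delta/4\}+2\eta_\ell\,\mathbf 1\{\eta_\ell\ge\Delta/2\}.$$
The second indicator requires $n_\ell\le4C_1^2\log(2T)/\Delta^2$. Summing the resulting geometric series, we find that on $\mathcal E$,
$$\sum_{t\text{ after the pilot}}\Delta_{A_t}\le4T\xi\,\mathbf 1\{\xi>\Delta/4\}+Ck\log(2T)/\Delta.\tag{8}$$
By Lemma 8, the first term has expectation at most $32k/\Delta$. The event $\mathcal E^c$ contributes at most $1$. Adding (7) proves the second bound. ∎

### A.5 Proof of Theorem 3

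**Theorem 3 (restated).** *For a fixed instance and $\delta\in(0,\Delta/4)$, $\mathrm{Reg}_T\le\sum_j\Delta_j\mathbb E\tau_j(\delta)+o(\log T)$.*

*Proof.* Since $s=O((\log T)^{2/3})$, (7) shows that the pilot costs $o(\log T)$.

Let $\mathcal P$ be the event that $\lambda\ge v_*-\delta$ after the pilot. The arm $h$ is optimal with probability at least $1-ke^{-s\Delta^2}$. Also $\bar y-\mu_h\to0$ in probability, and $\sqrt{g(1)}/s\le g(1)^{-1/6}\to0$. Hence $\mathbb P(\mathcal P)\to1$.

Let $\mathcal G=\mathcal E\cap\{\xi\le\delta\}$. We split the regret after the pilot over three events.

**On $\mathcal G^c$.** By Lemma 8, the contribution is at most $T\,\mathbb P(\mathcal G^c)\le1+k/\delta^2$.

**On $\mathcal G\setminus\mathcal P$.** By (8), the contribution is at most $\mathbb P(\mathcal P^c)\,Ck\log(2T)/\Delta=o(\log T)$.

**On $\mathcal G\cap\mathcal P$.** Every leader has value at least $\lambda-\xi\ge v_*-2\delta$ and is therefore optimal.

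A suboptimal arm $j$ has at most $\tau_j(\delta)$ recorded sweep rounds, since after that many it has $b_jU_j\le v_*-\delta\le\lambda$ or the horizon has ended.

It receives a block at level $r$ of phase $\ell$ only if $b_jM_{j,\ell,r-1}>v_*-\delta$. This forces $d_{j,\ell,r-1}>\Delta/2$. By Hoeffding's inequality, its expected number of block rounds on this event is at most
$$\sum_{\ell\ge0}\sum_{r\ge1}2^{\ell+r}\cdot2\exp\big(-2^{\ell+r}\Delta^2/4\big).$$
This sum is finite and does not depend on $T$. Adding the three contributions proves the theorem. ∎

### A.6 Proof of Theorem 4

**Theorem 4 (restated).** *The input (3) is valid and gives $\mathrm{Reg}_T/\log T\to c^*$.*

*Proof.* **Validity.** The function $W_n(y)$ is nondecreasing in $y$. If $\mu<1$, then $I_n<\mu$ implies $W_n(\mu)\ge T$. The sequence $W_n(\mu)$ is a nonnegative martingale with mean one, so Ville's inequality bounds the probability that this ever happens by $1/T$. If $\mu=1$, then almost surely $W_n(y)\le1<T$ for all $y<1$, and $I_n=1$.

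**Upper bound.** Fix a suboptimal arm $j$ and let $y=(v_*-\delta)/b_j>\mu_j$. If $v_*>b_j$, then $\tau_j(\delta)=0$ for small $\delta$, which matches the zero term in $c^*$. So assume $v_*\le b_j$, in which case $y<1$. Put
$$f_a(u)=1-u+u\frac{1-X_{ja}}{1-y},\qquad\phi(u,y)=\mathbb E\log f_1(u).$$
Choose $u\in(0,1)$ with $\phi=\phi(u,y)>0$. Each $f_a$ is affine with $f_a(0)=1$, so $f_a(u')\ge(u'/u)f_a(u)$ for $0\le u'\le u$. Integrating over $[0,u]$ gives
$$W_n(y)\ge\frac{u}{n+1}\prod_{a=1}^nf_a(u).$$
Therefore
$$\mathbb P(\tau_j(\delta)>n)\le\mathbb P\Big(\sum_{a=1}^n\log f_a(u)<\log T+\log\frac{n+1}{u}\Big).$$

Fix $\beta>0$. For large $T$ and all $n\ge(1+\beta)\log T/\phi$, we have
$$\log T+\log\frac{n+1}{u}\le\frac{n\phi}{1+\beta/2}.$$
The variables $\log f_a(u)$ are independent and bounded, with mean $\phi$. For these $n$, Hoeffding's inequality bounds the probability above by $e^{-cn}$, where $c>0$ does not depend on $T$. Summing over $n$ and letting $\beta\to0$ gives
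$$\limsup_{T\to\infty}\mathbb E\tau_j(\delta)/\log T\le1/\phi(u,y).$$

Now let $\delta\to0$. There are two cases.

- Suppose $v_*<b_j$. For fixed $u\in(0,1)$, the function $\phi(u,\cdot)$ is continuous at $v_*/b_j$. We also have $\phi(0,y)=0$ and $\phi(u,y)\ge\phi(1,y)+\log u$. By (2), the supremum of $\phi(u,v_*/b_j)$ over $u\in(0,1)$ is thus $\mathcal K(\nu_j,v_*/b_j)$, which is positive by Pinsker's inequality.
- Suppose $v_*=b_j$. Then $\mu_j<1$, so $\phi(1/2,y)\to\infty$ as $y\uparrow1$ by monotone convergence.

Theorem 3 therefore gives $\limsup_T\mathrm{Reg}_T/\log T\le c^*$.

**Lower bound.** We recall the standard proof of (1), which allows the rule to depend on $T$. Suppose that a rule has regret $T^{o(1)}$ on every instance, as ours does by Theorem 2. Let $T_j$ be the number of plays of a suboptimal arm $j$. Let $\mathbb P'$ be the law obtained by replacing $\nu_j$ with a law $\nu'$ of mean greater than $v_*/b_j$.

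By Markov's inequality, both $\mathbb P(T_j>T/2)$ and $\mathbb P'(T_j\le T/2)$ are at most $T^{-1+o(1)}$. By the Bretagnolle–Huber inequality and the chain rule for relative entropy, their sum is at least $\frac12\exp(-\mathbb E[T_j]\,\mathrm{KL}(\nu_j,\nu'))$. Hence
$$\liminf_T\mathbb E[T_j]/\log T\ge1/\mathrm{KL}(\nu_j,\nu').$$
Optimizing over $\nu'$ and summing over $j$ with weights $\Delta_j$ gives (1). ∎

### A.7 Proof of Corollary 6

Without step 4 there are no blocks, so the rule is deterministic. Lemmas 7 and 8 and the proof of Theorem 1 hold for any fixed $\sigma$, with $r=0$ as the only level.

In Lemma 9, take $B_{\ell0}=\{*\}$, which is contained in $F_{\ell0}$. The bound on the threshold then holds with $Y_\ell=d_{*\ell0}+w_{*\ell0}$, and $\mathbb EY_\ell\le C\epsilon_\ell\sqrt{\log2k}$. The worst-case bound in Appendix A.4 therefore grows by a factor of at most $C\sqrt{\log2k}$.

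The gap-dependent bound and the proofs of Theorems 3 and 4 do not use the randomness of $\sigma$, so they apply unchanged. ∎
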